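\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algpseudocode,algorithm}
\algnewcommand\Input{\item[\textbf{Input:}]}
\algnewcommand\Output{\item[\textbf{Output:}]}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{expl}{Example}
\newtheorem{rem}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sO}{\tilde{O}}
\newcommand{\ue}{\bm{e}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\tc}{tc}

\begin{document}

\begin{frontmatter}
\title{Certified Calculation of All the Unit Minimal Annihilating Polynomials of an Integer Matrix in Softly Cubic Expected Time}
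\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Las Vegas algorithm is given that calculates the minimal annihilating polynomials of all the unit vectors for an $n\times n$ integer matrix with $b$-bit entries. It uses an expected number of $\sO(n^3b)$ bit operations. Up to logarithmic factors, this is the worst-case size of the polynomials in expanded form. The algorithm needs no factorization of the characteristic polynomial and no assumption on the Jordan structure. Its main ingredient is a certification method that combines rank-metric parity checks with a bound on the primes at which a wrong answer can go unnoticed.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The minimal annihilating polynomial of a vector $\bm{v}$ for an $n\times n$ matrix $A$ is the monic polynomial $h$ of least degree with $h(A)\bm{v}=\bm{0}$. Those of the unit vectors, written $\pi_{A,1},\dots,\pi_{A,n}$, are the starting point of exact algorithms for eigenvectors and generalized eigenspaces of rational matrices \citep{tot2018b,tot2022}.

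\citet{tot2018a} calculate these polynomials over a field of characteristic zero, given the $q$ distinct irreducible factors of the characteristic polynomial and their multiplicities. They obtain candidates $\pi'_{A,j}$, called pseudo annihilating polynomials, from a random projection. They then certify each candidate and repair it if necessary, so the answer is always correct. Apart from a term for the repairs, their main theorem bounds the number of field operations by
\begin{equation}
\label{eq:tot}
O\Bigl(n^3\max\{1,\log q\}+n^2\sum_{j=1}^n\deg\pi'_{A,j}\Bigr).
\end{equation}
The second term is the cost of certification, and it can be of order $n^4$.

A better count of field operations follows from the Frobenius form. Let $\omega$ be a feasible exponent for matrix multiplication. The form and a transformation matrix can be found with $O(n^\omega\log n\log\log n)$ operations \citep{sto2001}, a bound improved to $O(n^\omega(\log\log n)^2)$ by \citet{npv2024}. All the $\pi_{A,j}$ can then be read off by gcd calculations. Over $\Q$, however, such counts ignore the growth of the numbers. For an integer matrix with $b$-bit entries the calculation has to be repeated modulo about $nb$ primes, which costs $\sO(n^{\omega+1}b)$ bit operations. (See \citealp{gs2002}, for the modular approach to certified Frobenius forms.) We know of no better bound for our problem with certified output. Its exponent is $3.25$ even with the bound $9/4$ for matrix multiplication announced by \citet{openai2026}. The Frobenius form can be found faster by a Monte Carlo algorithm \citep{kv2005}, but this does not prove the identities $\pi'_{A,j}(A)\ue_j=\bm{0}$.

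We show that, for every integer matrix, all the $\pi_{A,j}$ can be calculated and certified with an expected number of
\[
\sO(n^3b)\quad\text{bit operations}
\]
(Theorem~\ref{thm:main}). No factorization is needed. For small entries, the whole \emph{bit} cost is thus within logarithmic factors of the first term of the \emph{arithmetic} cost \eqref{eq:tot}. When the polynomials are returned in expanded form, the bound is optimal up to logarithmic factors. The result concerns bit complexity over $\Q$ and uses fast matrix multiplication. It does not lower the count $\sO(n^\omega)$ over an abstract field.

The idea is as follows. Wrong candidates give rise to a non-zero defect matrix. We prove that a defect of rank $r$ can vanish modulo only $\sO(nb/r)$ primes, apart from those dividing a known discriminant. We also show that a defect of rank at most $r$ can be detected modulo one prime with $\sO(rn^2)$ operations. So we test for high rank at a few primes and for low rank at many, and the total cost is a harmonic sum.

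Several ingredients are borrowed. The plan of projecting first and certifying afterwards is that of \citet{tot2018a}. The projections go back to \citet{wie1986}, and in block form to \citet{cop1994} and \citet{kv2005}. The device of repeatedly halving the block size while keeping the Krylov sequence exact is due to \citet{vil2026}, who uses it for division-free characteristic polynomials. We adapt it to integer matrices with arbitrary invariant factors. The parity checks are those of \citet{roth1991}, and their use for identity testing is developed by \citet{fs2012}. Our contribution is the trade-off between the rank of the defect and the number of primes, and the fast evaluation of the checks for every Jordan structure.

Section~\ref{sec:prelim} fixes notation, lists the tools and describes the direct certification. Section~\ref{sec:pseudo} calculates exact Krylov sequences and the candidates. Section~\ref{sec:cert} gives the fast certification and the main theorem.

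\section{Minimal annihilating polynomials of an integer matrix}
\label{sec:prelim}

Let $A=(a_{ij})\in\Z^{n\times n}$ have characteristic polynomial $\chi_A$ and minimal polynomial $\pi_A$. We write $E$ for an identity matrix and $\ue_j$ for the $j$-th unit column vector. The minimal annihilating polynomial $\pi_{A,j}$ of $\ue_j$ over $\Q$ is a monic divisor of $\chi_A$, so it lies in $\Z[\lambda]$. Put
\[
B=\max\Bigl\{1,\ \max_i\sum_j|a_{ij}|\Bigr\},\qquad
\beta=\lceil\log_2(3B)\rceil,\qquad N=n\beta .
\]
For $b$-bit entries we have $\beta=O(b+\log n)$. The notation $\sO$ hides powers of $\log N$. We fix a feasible exponent $2<\omega\le 12/5$ \citep{cw1990}.

The eigenvalues of $A$ have absolute value at most $B$, and $\|A^k\bm{v}\|_\infty\le B^k\|\bm{v}\|_\infty$. We call a monic $h=\sum_k h_k\lambda^k\in\Z[\lambda]$ \emph{bounded} if
\[
\sum_k|h_k|B^k\le(2B)^{\deg h}.
\]
Every monic divisor of $\chi_A$ in $\Z[\lambda]$ is bounded. If $h$ is bounded, then its coefficients and the entries of $h(A)$ have absolute value at most $(2B)^{\deg h}$.

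Let $\psi_1=\pi_A,\psi_2,\dots$ be the invariant factors of $A$ over $\Q$, ordered so that $\psi_{i+1}\mid\psi_i$ and continued by ones. Put $\nu_m=\sum_{i\le m}\deg\psi_i$. The decomposition $\Q^n\cong\bigoplus_i\Q[\lambda]/(\psi_i)$ gives
\begin{equation}
\label{eq:rank}
\rank\psi_{m+1}(A)=\nu_m-m\deg\psi_{m+1}.
\end{equation}

\begin{expl}
\label{ex:size}
Let $a\ge2$, $A\ue_1=a\ue_1$, and $A\ue_j=a\ue_j+\ue_{j-1}$ for $j>1$. Then $\pi_{A,j}=(\lambda-a)^j$, and its coefficient of $\lambda^{j-k}$ has at least $k\log_2a$ bits. The $n$ expanded polynomials therefore occupy $\Omega(n^3\beta)$ bits.
\end{expl}

We use standard fast arithmetic \citep{mca}. Over a field, polynomial multiplication, division, gcd, simultaneous remainders and the Berlekamp--Massey problem take softly linear time. So do reduction of an integer modulo many primes and Chinese remaindering, for which we take residues of least absolute value. The gcd of two integer polynomials of degree at most $n$ with $O(N)$-bit coefficients is found by a Las Vegas algorithm with $\sO(nN)$ expected bit operations. We also use four published results.

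\begin{enumerate}
\item[(F1)] Over any field, the Frobenius form of an $n\times n$ matrix and a transformation matrix can be calculated deterministically with $\sO(n^\omega)$ operations \citep{sto2001}.
\item[(F2)] A Monte Carlo algorithm uses $\sO(n^{2.7}\beta)$ bit operations and returns $\psi_1,\dots,\psi_n$ with probability bounded below by a positive constant \citep{kv2005}.
\item[(F3)] A Las Vegas algorithm finds the rank of an $n\times2n$ integer matrix with $t$-bit entries with $\sO(n^\omega t)$ expected bit operations \citep{sto2009}.
\item[(F4)] Let $F$ be a field, $M\in F[z]^{a\times a'}$ with $a'\le a$, $\delta\ge1$ and $w\in\Z^a$. Give a row $v\in F[z]^{1\times a}$ the weight $\wt v=\max_j(\deg v^{(j)}+w_j)$. With $\sO(a^\omega\delta)$ operations one finds deterministically a basis $v_1,\dots,v_a$ of the module $\{v\mid vM\equiv0\bmod z^\delta\}$ such that $\wt(\sum c_iv_i)=\max_i(\deg c_i+\wt v_i)$ for all $c_i\in F[z]$ \citep{gjv2003,jnv2020}.
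\end{enumerate}

The next two lemmas are routine consequences of (F4) and (F1).

\begin{lem}
\label{lem:hankel}
Let $0\le m,m'\le s\le n$ and $1\le d,\tau\le2n$. Let $a_0,\dots,a_{d+\tau-2}\in F^{m\times s}$ and $b_0,\dots,b_{\tau-1}\in F^{m'\times s}$. With $\sO(s^\omega n)$ operations in $F$, one can calculate the rank of the block matrix $(a_{k+l})_{0\le k<d,\,0\le l<\tau}$. At the same cost one can find $C_0,\dots,C_{d-1}\in F^{m'\times m}$ with
\[
\sum_{k<d}C_ka_{k+l}=b_l\qquad(0\le l<\tau),
\]
or decide that none exist.
\end{lem}
\begin{proof}
Put $a=\sum a_kz^k$ and $b=\sum b_lz^l$. Apply (F4) to the rows $(c,\rho,t)$ of length $m+s+m'$ that satisfy
\[
ca-\rho-z^{d-1}tb\equiv0\pmod{z^{d+\tau-1}},
\]
with the weight $\max\{\deg c,\ \deg\rho+1,\ \deg t+d-1\}$. A row of weight less than $d$ has $c=\sum_{k<d}c_kz^{d-1-k}$, constant $t$, and $\rho=ca\bmod z^{d-1}$. Comparing the coefficients of $z^{d-1+l}$ shows that these rows correspond bijectively to the solutions $(c_0,\dots,c_{d-1},t)$ of $\sum_kc_ka_{k+l}=tb_l$, $l<\tau$.

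By (F4), the rows $z^kv_i$ with $0\le k<d-\wt v_i$ form an $F$-basis of this space. Such a row can have $t\ne0$ only if $k=0$. So Gaussian elimination on the $t$-parts of at most $3s$ rows either produces a solution for each unit row $t$ or shows that this is impossible. Applying the same row operations to the $c$-parts costs $O(s^\omega d)$. Finally, for $m'=0$ the number of basis rows is the dimension of the left kernel of $(a_{k+l})$, which gives the rank.
\end{proof}

\begin{lem}
\label{lem:eval}
For $A\in F^{n\times n}$ and $h_1,\dots,h_n\in F[\lambda]$ of degree at most $n$, all the vectors $h_j(A)\ue_j$ can be calculated with $\sO(n^\omega)$ operations in $F$.
\end{lem}
\begin{proof}
By (F1), find $T$ such that $T^{-1}AT$ is a direct sum of companion matrices. In this basis a vector is a tuple of residues modulo polynomials whose degrees sum to $n$, and $h_j(A)$ acts as multiplication by $h_j$. Hence $T^{-1}h_j(A)\ue_j$ is obtained from the $j$-th column of $T^{-1}$ with $\sO(n)$ operations. One multiplication by $T$ finishes the calculation.
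\end{proof}

Bounded candidates $\pi'_{A,j}$ of degree at most $n$ can be certified by applying Lemma~\ref{lem:eval} modulo $N$ primes. This is the direct method, and it costs $\sO(n^{\omega+1}\beta)$ bit operations. To reach $\sO(n^3\beta)$ we may spend only $\sO(n^2)$ operations per prime on average. The next section prepares integer data that all the primes can share.

\section{Pseudo annihilating polynomials from exact Krylov sequences}
\label{sec:pseudo}

Let $s$ be the least power of two with $s\ge n^{2/5}$. Then $s\le n$, and $\omega\le12/5$ gives
\begin{equation}
\label{eq:s}
s^\omega n=O(n^2),\qquad n^{\omega+1}/s\le n^3.
\end{equation}
We call $m=1,2,4,\dots,s$ the \emph{levels}. Put
\[
\ell_m=\lceil2n/m\rceil,\qquad \tau=\lceil n/s\rceil,\qquad
\Gamma=16n^2,\qquad Q=(c_0N)^7,
\]
where $c_0\ge16$ is an absolute integer constant, chosen in Lemma~\ref{lem:good}. Note that $\tau\le\ell_m$ at every level, and that $Q\ge2^{16}n\Gamma^2$.

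A \emph{sample} consists of matrices $U\in\Z^{s\times n}$ and $V\in\Z^{n\times s}$ with entries in $\{1,\dots,\Gamma\}$, and distinct primes $p_1,\dots,p_N\in(Q,2Q]$. Let $U_m$ consist of the first $m$ rows of $U$, and put
\[
H_m=(U_mA^{k+l}V)_{0\le k,l<\lceil n/m\rceil}.
\]
When we work modulo a prime $p$, we write $\cL_m$ for the $\F_p$-span of the rows of all the matrices $U_mA^k$, $k\ge0$.

\begin{lem}
\label{lem:count}
Let $m$ be a level and $h\in\F_p[\lambda]$ be monic. Suppose that $\rank H_m\ge\rank h(A)+m\deg h$ over $\F_p$. Then equality holds, and:
\begin{enumerate}
\item[(a)] $\cL_m$ is spanned by the rows of $U_mA^k$, $k<\lceil n/m\rceil$;
\item[(b)] $\cL_mh(A)$ is the whole row space of $h(A)$;
\item[(c)] if $\bm{y}\in\cL_m$ and $\bm{y}A^lV=\bm{0}$ for all $l<\lceil n/m\rceil$, then $\bm{y}=\bm{0}$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\cL'$ be the span in (a), and let $\theta(\bm{y})=(\bm{y}A^lV)_{l<\lceil n/m\rceil}$. The quotient $\cL_m/\cL_mh(A)$ is spanned by the rows of $U_mA^k$, $k<\deg h$. Therefore
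\begin{align*}
\rank H_m=\dim\theta(\cL')\le\dim\cL'\le\dim\cL_m
&\le\dim\cL_mh(A)+m\deg h\\
&\le\rank h(A)+m\deg h.
\end{align*}
By hypothesis all these inequalities are equalities, which gives (a)--(c).
\end{proof}

\begin{defn}
A sample is \emph{good} if the following hold modulo each of its primes.
\begin{enumerate}
\item[(G1)] $\rank H_m\ge\nu_m$ at every level $m$.
\item[(G2)] For every $j$, the sequence $(U_1A^k\ue_j)_{k\ge0}$ has minimal polynomial $\pi_{A,j}$.
\item[(G3)] The squarefree part of $\pi_A\in\Z[\lambda]$ remains squarefree.
\end{enumerate}
\end{defn}

Reduction modulo a prime cannot increase a rank. So by \eqref{eq:rank} and (G1), for a good sample Lemma~\ref{lem:count} applies with $h=\psi_{m+1}$, at every level and every prime. Goodness will matter only for the running time, never for correctness.

\begin{lem}
\label{lem:good}
Draw the entries of $U$ and $V$, and the $N$ primes, independently and uniformly. If $c_0$ is large enough, the result is a good sample with probability at least $1/2$.
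\end{lem}
\begin{proof}
Fix a level $m$. We first show that $\rank H_m\ge\nu_m$ for some rational $U$ and $V$. This is known \citep{kv2005}, and we recall the degree-balancing argument of \citet{ros1970}.

Consider matrices $D\in\Q[\lambda]^{m\times m}$ that are unimodularly equivalent to $\diag(\psi_1,\dots,\psi_m)$ and whose $i$-th column has degree at most $d_i$, where $\sum d_i=\nu_m$. The diagonal matrix itself is one. Since $\deg\det D=\nu_m$, the coefficients of $\lambda^{d_i}$ in the respective columns form an invertible matrix. After a constant left multiplication, this matrix is $E$.

Suppose that $d_i\ge d_j+2$. Add $\lambda$ times row $j$ to row $i$. The columns other than the $j$-th keep their degree bounds, and the coefficient of $\lambda^{d_i}$ in column $i$ is still a multiple of $\ue_i$. Column $j$ now has degree $d_j+1$ and leading coefficient $\ue_i$. Subtracting a constant multiple of $\lambda^{d_i-d_j-1}$ times column $j$ from column $i$ therefore replaces $(d_i,d_j)$ by $(d_i-1,d_j+1)$. This decreases $\sum d_i^2$. By repetition we reach a matrix $D$, normalized as above, with all $d_i\le\lceil n/m\rceil$.

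Division by the columns of $D$ shows that $\Q[\lambda]^m/D\Q[\lambda]^m$ is spanned by the vectors of degree less than $\lceil n/m\rceil$. So for any matrix $A_1$ of order $\nu_m$ with invariant factors $\psi_1,\dots,\psi_m$, there are $m$ vectors whose first $\lceil n/m\rceil$ iterates span $\Q^{\nu_m}$. The same holds for the transpose of $A_1$. Up to similarity, $A=\diag(A_1,A_2)$. Padding these vectors with zeros gives $U$ and $V$ with $\rank H_m=\nu_m$.

Thus some minor of $H_m$ of order $\nu_m$ is a non-zero polynomial of degree at most $2n$ in the entries of $U$ and $V$. Next, let $\delta=\deg\pi_{A,j}$ and consider $\det(U_1A^{k+l}\ue_j)_{k,l<\delta}$. It has degree at most $n$. It is not identically zero, because $U_1$ can be chosen with $U_1A^k\ue_j=0$ for $k<\delta-1$ and $U_1A^{\delta-1}\ue_j=1$. The product of all these determinants, over the levels $m$ and the indices $j$, has degree at most $3n^2$. By the Schwartz--Zippel lemma, its value is non-zero with probability at least $3/4$.

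Multiply this non-zero value by the discriminant of the squarefree part of $\pi_A$. By Hadamard's inequality the result has $O(N^3)$ bits. Every prime that does not divide it satisfies (G1)--(G3). The interval $(Q,2Q]$ contains $\Omega(Q/\log Q)$ primes. Hence the probability of drawing a divisor, or of drawing some prime twice, is $O(N^4\log Q/Q)$. This is at most $1/4$ for large $c_0$.
\end{proof}

Algorithm~\ref{alg:pseudo} calculates the integer matrices
\[
K_m^{(k)}=U_mA^k[\,E\mid V\,]\qquad(0\le k<3\ell_m)
\]
at all levels, using the halving device of \citet{vil2026}. It then obtains the candidates $\pi'_{A,j}$ from the scalar sequences at level $1$. These are a factorization-free variant of the pseudo annihilating polynomials of \citet{tot2018a}, and we keep that name. In all algorithms, an instruction to solve a system reports failure if there is no solution.

\begin{algorithm}[ht]
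\caption{Krylov sequences and pseudo annihilating polynomials}
\label{alg:pseudo}
\begin{algorithmic}[1]
\Input $A\in\Z^{n\times n}$ and a sample;
\Output All the $K_m^{(k)}$ and $\pi'_{A,1},\dots,\pi'_{A,n}$, or failure;
\State Calculate $K_s^{(k)}$, $k<3\ell_s$, by integer matrix multiplication; \label{l:top}
\For{$m=s,s/2,\dots,2$}
\For{$i=1,\dots,\lceil N/m\rceil$, working modulo $p_i$,}
\State Solve $\sum_{k<\ell_m}C_kU_mA^{k+l}V=U_mA^{\ell_m+l}V$, $0\le l<\tau$; \label{l:rec}
\State Fail unless $\sum_{k<\ell_m}C_kU_mA^k=U_mA^{\ell_m}$; \label{l:reccheck}
\State Extend $K_m^{(k)}$ to all $k<3\ell_{m/2}$ by this recurrence; \label{l:extend}
\EndFor
\State Recover $K_{m/2}^{(k)}$ from the first $m/2$ rows by Chinese remaindering; \label{l:crt}
\EndFor
\For{$j=1,\dots,n$}
\State Find the minimal polynomial of $(U_1A^k\ue_j)_k$ modulo each $p_i$;
\State Fail unless these $N$ polynomials have the same degree;
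\State Combine them into $\pi'_{A,j}\in\Z[\lambda]$ by Chinese remaindering;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{prop}
\label{prop:pseudo}
If Algorithm~\ref{alg:pseudo} does not fail, then the matrices $K_m^{(k)}$ are correct, and each $\pi'_{A,j}$ is monic with $\deg\pi'_{A,j}\le\deg\pi_{A,j}$. For a good sample it does not fail, and $\pi'_{A,j}=\pi_{A,j}$ for all $j$.
\end{prop}
\begin{proof}
Multiplying the identity in line~\ref{l:reccheck} on the right by $A^l[\,E\mid V\,]$ shows that the recurrence holds for the whole sequence modulo $p_i$. Since $3\ell_{m/2}\le15n/m$, the entries recovered in line~\ref{l:crt} have absolute value at most $n\Gamma^2B^{15n/m}\le n\Gamma^22^{15N/m}$. The product of the primes used exceeds $Q^{\lceil N/m\rceil}$, which is at least twice this bound. So the matrices are correct. The sequence $(U_1A^k\ue_j)_k$ is annihilated by $\pi_{A,j}$ modulo every prime. Hence its first $2n$ terms determine its minimal polynomial, whose degree is at most $\deg\pi_{A,j}$.

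Now let the sample be good. By Lemma~\ref{lem:count}(a), the system in line~\ref{l:rec} has a solution. For any solution, the rows of $\sum_kC_kU_mA^k-U_mA^{\ell_m}$ lie in $\cL_s$ and vanish by Lemma~\ref{lem:count}(c) at level $s$. So the test in line~\ref{l:reccheck} is passed. Finally, (G2) and $\prod_ip_i>2(2B)^n$ give $\pi'_{A,j}=\pi_{A,j}$.
\end{proof}

\begin{prop}
\label{prop:pseudo-time}
Algorithm~\ref{alg:pseudo} uses $\sO(n^3\beta)$ bit operations.
\end{prop}
\begin{proof}
In line~\ref{l:top}, cut the entries of $UA^k$ into $\sO(\ell_s)$ digits of $\beta$ bits, and stack the digit matrices. The stacked matrix has $\sO(s\ell_s)=\sO(n)$ rows, so multiplying it by $[\,A\mid V\,]$ costs $\sO(n^\omega\beta)$. There are $O(n/s)$ such steps, which cost $\sO(n^3\beta)$ by \eqref{eq:s}.

Each level holds $O(n^2)$ integers of $O(N)$ bits. All reductions and Chinese remaindering therefore cost $\sO(n^2N)$.

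Consider one prime at level $m$. Line~\ref{l:rec} costs $\sO(n^2)$ by Lemma~\ref{lem:hankel} and \eqref{eq:s}. Line~\ref{l:reccheck} costs $O(m^2n\ell_m)=O(mn^2)$. For line~\ref{l:extend}, put $K(z)=\sum_{k\ge0}U_mA^k[\,E\mid V\,]z^k$ and $D(z)=E-\sum_kC_kz^{\ell_m-k}$. The recurrence says that
\[
K=D^{-1}\,(DK\bmod z^{\ell_m}).
\]
Newton iteration and polynomial matrix multiplication give $O(\ell_m)$ terms of this series with $\sO(m^2n\ell_m)=\sO(mn^2)$ operations. As there are $\lceil N/m\rceil$ primes, each of the $O(\log n)$ levels costs $\sO(n^2N)$.

The last loop solves $nN$ Berlekamp--Massey problems, each with $\sO(n)$ operations.
\end{proof}

\section{Efficient certification of pseudo annihilating polynomials}
\label{sec:cert}

By the degree inequality in Proposition~\ref{prop:pseudo}, the candidates are all correct exactly when the matrix
\begin{equation}
\label{eq:Z}
Z=[\,\pi'_{A,1}(A)\ue_1\ \cdots\ \pi'_{A,n}(A)\ue_n\,]
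\end{equation}
is zero. We shall prove $Z=0$ without calculating $Z$. An example shows what to expect from a wrong answer that survives many primes.

\begin{expl}
Let the only non-zero entries of $A$ be $n-1$ distinct primes on the superdiagonal, so that $\pi_{A,j}=\lambda^j$. Take the correct candidates for $j<n$, and the wrong candidate $\lambda^{n-1}$ for $j=n$. Then $Z$ has a single non-zero entry, the product of the $n-1$ primes. The error is invisible modulo all of them, but it has rank one.
\end{expl}

The next lemma shows that, in general, only a defect of low rank can vanish at many primes. The point is that its bound does not grow with $r$, although a single entry of the defect may already have about $N$ bits.

\begin{lem}
\label{lem:arith}
Let $\psi\in\Z[\lambda]$ be monic with $\psi(A)=0$. Let $\phi$ be its squarefree part, and $\cO$ the ring of integers of its splitting field. Let $h_1,\dots,h_n\in\Z[\lambda]$ be monic divisors of $\psi$, and suppose that $Z=[\,h_1(A)\ue_1\ \cdots\ h_n(A)\ue_n\,]\ne0$. Then there is $\kappa\in\cO[\lambda]$ such that the \emph{defect} $S=\kappa(A)Z$ has rank $r\ge1$ and the following property. If $P$ is a product of distinct primes not dividing the discriminant of $\phi$, and $S$ vanishes modulo every prime ideal of $\cO$ dividing $P$, then
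\[
P^r\le(3B)^n.
\]
\end{lem}
\begin{proof}
Let $\mu\in\Q[\lambda]$ be the monic polynomial of least degree with $\mu(A)Z=0$. It has positive degree and divides $\pi_A$. So it lies in $\Z[\lambda]$ and divides $\psi$. Choose a root $\alpha\in\cO$ of $\mu$, and put $\kappa=\mu/(\lambda-\alpha)$. The matrices $A^kZ$, $k<\deg\mu$, are linearly independent over $\Q$, hence over every extension of $\Q$. Thus $S\ne0$.

Let $R(\lambda)=(\lambda E-A)^{-1}$. For a polynomial $h$, write $h^*(\lambda,x)=(h(\lambda)-h(x))/(\lambda-x)$, so that
\[
h(\lambda)R(\lambda)=h^*(\lambda,A)+R(\lambda)h(A).
\]
Applying this with $h=h_j$ to the $j$-th column gives $R\diag(h_1,\dots,h_n)=M+RZ$ for a matrix $M$ over $\Z[\lambda]$. Applying it with $h=\mu$ then gives
\[
G(\lambda):=\mu R\diag(h_1,\dots,h_n)=\mu M+\mu^*(\lambda,A)Z.
\]
So $G$ is a matrix over $\Z[\lambda]$, and $G(\alpha)=\kappa(A)Z=S$.

Choose index sets $I$ and $J$ of size $r$ with $\det S_{I,J}\ne0$. By Jacobi's formula for the minors of an inverse, $\det R_{I,J}=\pm\Delta/\chi_A$, where $\Delta\in\Z[\lambda]$ is a minor of $\lambda E-A$ of order $n-r$. (For $r=n$ we have $\Delta=1$.) Therefore
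\[
\chi_A\det G_{I,J}=\pm\,\mu^r\Delta\prod_{j\in J}h_j.
\]
In particular, $\Delta\ne0$. For $0\ne f\in\Z[\lambda]$, let $\tc(f)\in\cO$ be the first non-zero Taylor coefficient of $f$ at $\alpha$. This function is multiplicative, so
\begin{equation}
\label{eq:tc}
\tc(\chi_A)\det S_{I,J}=\pm\tc(\mu)^r\tc(\Delta)\prod_{j\in J}\tc(h_j).
\end{equation}

The prime factors of $P$ do not divide the discriminant of $\phi$, so they are unramified in $\cO$. Hence all the entries of $S$ lie in $P\cO$, and $P^r$ divides the left side of \eqref{eq:tc}. Each of $\tc(\mu)$ and $\tc(h_j)$ is a product of differences of distinct roots of $\phi$. These differences divide the discriminant, so they are coprime to $P$. It follows that $\tc(\Delta)/P^r$ is a non-zero algebraic integer. Some complex conjugate of $\tc(\Delta)$, in the Galois sense, therefore has absolute value at least $P^r$.

That conjugate is a Taylor coefficient of $\Delta$ at an eigenvalue $\alpha'$ of $A$. On the circle $|\lambda-\alpha'|=1$, every row of $\lambda E-A$ has $1$-norm at most $2B+1\le3B$. So $|\Delta|\le(3B)^n$ on this circle, and Cauchy's estimate gives $P^r\le(3B)^n$.
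\end{proof}

To detect a defect of low rank we use the checks of \citet{roth1991}. For a matrix $S=(S_{ij})$ over a field, an integer $t\ge0$ and an indeterminate $y$, put
\[
\sigma_t(S)=\sum_{i,j}i^{\,t}S_{ij}\,y^{i+j}.
\]

\begin{lem}[Roth]
\label{lem:roth}
Let $S$ be a matrix with fewer than $p$ rows over a field of characteristic $p$. If $\rank S\le r$ and $\sigma_t(S)=0$ for $0\le t<r$, then $S=0$.
\end{lem}
\begin{proof}
Suppose that $S\ne0$, and let $k$ be the least value of $i+j$ with $S_{ij}\ne0$. The equations $\sum_ii^{\,t}S_{i,k-i}=0$, $t<r$, form a Vandermonde system with distinct nodes. So at least $r+1$ of the entries $S_{i,k-i}$ are non-zero. Each is the first non-zero entry of its row, and they lie in distinct columns. Hence $\rank S\ge r+1$, a contradiction.
\end{proof}

Algorithm~\ref{alg:cert} also takes unverified guesses $\psi'_i$ for the invariant factors. It handles the invariant factors beyond the $s$-th, which have small degree, by one integer rank calculation. Then, modulo each prime, it replaces $U$ by blocks $Y_1,Y_2,Y_4,\dots,Y_s$. The block $Y_m$ has at most $m$ rows and is annihilated by a polynomial of degree at most $2n/m$. This balance between size and degree makes the checks cheap. The matrices $Y_m$ and $Z$ are never formed.

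\begin{algorithm}[ht]
\caption{Certifying the pseudo annihilating polynomials}
\label{alg:cert}
\begin{algorithmic}[1]
\Input $A$, a sample, the output of Algorithm~\ref{alg:pseudo}, and $\psi'_1,\dots,\psi'_n\in\Z[\lambda]$;
\Output Acceptance or failure;
\State Fail unless all $\psi'_i$ and $\pi'_{A,j}$ are monic and bounded, $\sum_i\deg\psi'_i=n$, $\psi'_{i+1}\mid\psi'_i$ for $i<n$, and $\pi'_{A,j}\mid\psi'_1$ for all $j$; \label{l:shape}
\State $\psi'_{n+1}\gets1$; \ $g\gets\psi'_{s+1}$; \ $\nu'\gets\sum_{i\le s}\deg\psi'_i$; \ $\phi\gets$ squarefree part of $\psi'_1$;
\State $\gamma_j\gets\gcd(\pi'_{A,j},g)$ for all $j$; fail unless every $\gamma_j$ is bounded; \label{l:gcd}
\State Calculate $g(A)$ and $W=[\,\gamma_1(A)\ue_1\ \cdots\ \gamma_n(A)\ue_n\,]$ over $\Z$; \label{l:W}
\State Fail unless $\rank[\,g(A)\mid W\,]\le\nu'-s\deg g$ over $\Q$; \label{l:rank}
\For{$i=1,\dots,N$, working modulo $p_i$,}
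\State Fail unless $\phi$ is squarefree and $\rank H_s\ge\nu'$; \label{l:H}
\For{$m=1,2,4,\dots,s$}
\State $m_0\gets\lfloor m/2\rfloor$; \ $h\gets\psi'_{m_0+1}$; \ $X\gets$ the last $m-m_0$ rows of $U_m$;
\State Solve $\sum_{k<\ell_m}C_kU_{m_0}A^{k+l}h(A)V=XA^lh(A)V$, $0\le l<\tau$; \label{l:split}
\State Let $Y_m$ denote $X-\sum_{k<\ell_m}C_kU_{m_0}A^k$;
\State Fail unless $\sigma_t(Y_mA^kZ)=0$ for $0\le t<\lfloor N/i\rfloor$, $0\le k<\ell_m$; \label{l:check}
\EndFor
\EndFor
\State Accept.
\end{algorithmic}
\end{algorithm}

Here $Z$ is the matrix \eqref{eq:Z}. For $m=1$ the matrix $U_0$ is empty, and line~\ref{l:split} just tests that the right side is zero. Line~\ref{l:shape} guarantees $\deg\psi'_i\le n/i$, so that
\begin{equation}
\label{eq:deg}
\deg g\le n/s,\qquad \deg h\le n/(m_0+1)\le\ell_m.
\end{equation}
We prove the validity of the algorithm first, and then estimate its cost.

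\begin{prop}
\label{prop:sound}
If Algorithm~\ref{alg:cert} accepts, then $\pi'_{A,j}=\pi_{A,j}$ for all $j$, whatever the sample and the $\psi'_i$ are. If the sample is good and $\psi'_i=\psi_i$ for all $i$, then it accepts.
\end{prop}
\begin{proof}
Suppose that the algorithm accepts. In Steps 1--3 we fix $p=p_i$ and work over $\F_p$ and its algebraic closure $\overline{\F}_p$.

\textbf{Step 1.} Lines~\ref{l:rank} and \ref{l:H} give, over $\F_p$,
\[
\rank H_s\ge\nu'\ge\rank[\,g(A)\mid W\,]+s\deg g\ge\rank g(A)+s\deg g.
\]
So Lemma~\ref{lem:count} applies at level $s$ with the polynomial $g$, and equality holds throughout. In particular, the columns of $W$ lie in the column space of $g(A)$. So do the columns of $Z$, because $\gamma_j$ divides $\pi'_{A,j}$ in $\Z[\lambda]$. Moreover,
\begin{equation}
\label{eq:sep}
\bm{w}\in g(A)\overline{\F}_p^{\,n}\ \text{ and }\ \cL_s\bm{w}=0
\quad\Longrightarrow\quad\bm{w}=\bm{0}.
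\end{equation}
Indeed, write $\bm{w}=g(A)\bm{w}'$. By Lemma~\ref{lem:count}(b), each row of $g(A)$ is $\bm{y}g(A)$ for some $\bm{y}\in\cL_s$. The corresponding entry of $\bm{w}$ is $\bm{y}g(A)\bm{w}'=\bm{y}\bm{w}=0$.

\textbf{Step 2.} At level $m$, the rows of $Y_mh(A)$ lie in $\cL_s$. Line~\ref{l:split} gives $Y_mh(A)A^lV=0$ for $l<\tau$. By Lemma~\ref{lem:count}(c) at level $s$,
\begin{equation}
\label{eq:kill}
Y_mh(A)=0.
\end{equation}
The block $Y_m$ differs from the last $m-m_0$ rows of $U_m$ by combinations of iterates of the earlier rows. By induction on the level, the rows of all the matrices $Y_mA^k$, $k\ge0$, therefore span $\cL_s$. Each $h$ divides $\psi'_1$, so $\cL_s\psi'_1(A)=0$. Since also $g\mid\psi'_1$, we may apply \eqref{eq:sep} to the columns of $\psi'_1(A)$. This gives $\psi'_1(A)\equiv0\pmod p$.

\textbf{Step 3.} We claim that, for every $\kappa\in\overline{\F}_p[\lambda]$,
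\begin{equation}
\label{eq:claim}
\rank\kappa(A)Z\le\lfloor N/i\rfloor\quad\Longrightarrow\quad\kappa(A)Z=0.
\end{equation}
Let $m$ be a level and $l\ge0$. By \eqref{eq:kill} and \eqref{eq:deg}, the matrix $Y_mA^l\kappa(A)Z$ is a scalar linear combination of the matrices $Y_mA^kZ$, $k<\ell_m$. By line~\ref{l:check}, it is therefore annihilated by $\sigma_t$ for all $t<\lfloor N/i\rfloor$. Its rank is at most $\lfloor N/i\rfloor$, and it has at most $s<p$ rows. By Lemma~\ref{lem:roth} it is zero. Hence $\cL_s\kappa(A)Z=0$. The columns of $\kappa(A)Z$ lie in $g(A)\overline{\F}_p^{\,n}$ by Step 1, so \eqref{eq:sep} proves the claim.

\textbf{Step 4.} We return to characteristic zero. The entries of $\psi'_1(A)$ have absolute value at most $(2B)^n<\prod_ip_i$. So $\psi'_1(A)=0$ by Step 2.

Suppose that $Z\ne0$. Apply Lemma~\ref{lem:arith} with $\psi=\psi'_1$ and $h_j=\pi'_{A,j}$. Let $S=\kappa(A)Z$ be the defect and $r$ its rank, so that $1\le r\le n\le N$. Let $P$ be the product of the primes $p_i$ with $i\le\lfloor N/r\rfloor$. By line~\ref{l:H}, none of them divides the discriminant of $\phi$.

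Let $\mathfrak{p}$ be a prime ideal of $\cO$ above such a $p_i$. The reduction of $S$ modulo $\mathfrak{p}$ has rank at most $r\le\lfloor N/i\rfloor$, so it is zero by \eqref{eq:claim}. Lemma~\ref{lem:arith} now gives $P^r\le(3B)^n\le2^N$. On the other hand, $p_i>4$ and $r\lfloor N/r\rfloor\ge N/2$ give $P^r>2^N$. This contradiction shows that $Z=0$. Thus $\pi_{A,j}\mid\pi'_{A,j}$, and equality follows from Proposition~\ref{prop:pseudo}.

For the second assertion, let the sample be good and $\psi'_i=\psi_i$. Then $\pi'_{A,j}=\pi_{A,j}$, so $Z=0$ and the tests in lines~\ref{l:shape}, \ref{l:gcd} and \ref{l:check} are passed. Write $\gamma_j=u\pi_{A,j}+vg$ in $\Q[\lambda]$. Then $\gamma_j(A)\ue_j=g(A)v(A)\ue_j$, so the test in line~\ref{l:rank} is passed by \eqref{eq:rank}. The test in line~\ref{l:H} is passed by (G1) and (G3).

It remains to see that the system in line~\ref{l:split} is solvable. For $m=1$ this follows from $\psi_1(A)=0$. For $m\ge2$ we have $\lceil n/m_0\rceil=\ell_m$. Parts (a) and (b) of Lemma~\ref{lem:count} at level $m_0$ then give matrices $C_k$ with $Xh(A)=\sum_{k<\ell_m}C_kU_{m_0}A^kh(A)$.
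\end{proof}

\begin{prop}
\label{prop:cert-time}
Apart from reading its input, Algorithm~\ref{alg:cert} uses an expected number of $\sO(n^3\beta)$ bit operations.
\end{prop}
\begin{proof}
In line~\ref{l:shape} we test degrees and boundedness first. After that, all polynomials have degree at most $n$ and $O(N)$-bit coefficients; for $\phi$ and the $\gamma_j$ this is Mignotte's bound. Lines~\ref{l:shape}--\ref{l:gcd} then amount to $O(n)$ evaluations and gcds, each of expected cost $\sO(nN)$.

By \eqref{eq:deg}, the entries of $g(A)$ and $W$ have absolute value at most $2^{N/s}$. We calculate them by Lemma~\ref{lem:eval} modulo the first $\lceil N/s\rceil$ primes, and find the rank by (F3). So lines~\ref{l:W} and \ref{l:rank} cost $\sO(n^\omega N/s)$, which is $\sO(n^3\beta)$ by \eqref{eq:s}.

Reducing all the $K_m^{(k)}$ and all the polynomials modulo all the primes costs $\sO(n^2N)$. Now fix a prime $p_i$ and count operations in $\F_{p_i}$. Line~\ref{l:H} costs $\sO(n^2)$ by Lemma~\ref{lem:hankel} and \eqref{eq:s}.

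Fix also a level $m$, and write $\ell=\ell_m$. Given scalars $x_0,\dots,x_{3\ell-1}$ and a polynomial $\sum_lf_l\lambda^l$ of degree at most $\ell$, one polynomial multiplication gives all the sums $\sum_lf_lx_{k+l}$, $k<2\ell$. Applied entrywise, this gives the matrices $U_mA^kh(A)V$, $k<2\ell$, with $\sO(ms\ell)=\sO(sn)$ operations. Line~\ref{l:split} then costs $\sO(n^2)$ by Lemma~\ref{lem:hankel}.

For line~\ref{l:check}, let $\hat\pi_j$ be the remainder of $\pi'_{A,j}$ on division by $h$, and let $\hat Z$ have the columns $\hat\pi_j(A)\ue_j$. The $n$ divisions cost $\sO(n^2)$. The same entrywise multiplication gives the $m\times n$ matrices
\[
M_k=U_mA^k\hat Z\qquad(0\le k<2\ell)
\]
with $\sO(mn\ell)=\sO(n^2)$ operations. Write $Y_m=\sum_{l<\ell}T_lU_mA^l$, where $T_0=[\,-C_0\mid E\,]$ and $T_l=[\,-C_l\mid0\,]$ for $l>0$. Equation~\eqref{eq:kill} depends only on tests that have already been passed at this point. It gives
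\[
Y_mA^kZ=Y_mA^k\hat Z=\sum_{l<\ell}T_lM_{k+l}\qquad(k<\ell).
\]
Form the following row vector and column vector, each of length $m$, over $\F_{p_i}[y,z]$:
\[
\bm{u}_t=\sum_{l<\ell}\ \sum_{a=1}^{m-m_0}a^{t}y^{a}z^{\ell-1-l}\,(T_l)_{a,*},
\qquad
\bm{v}=\sum_{k<2\ell}\ \sum_{j=1}^{n}y^{j}z^{k}\,(M_k)_{*,j}.
\]
For $k<\ell$, the coefficient of $z^{\ell-1+k}$ in $\bm{u}_t\bm{v}$ is $\sigma_t(Y_mA^kZ)$. The product $\bm{u}_t\bm{v}$ takes $m$ multiplications of polynomials of degree at most $n$ in $y$ and less than $2\ell$ in $z$. By Kronecker substitution, this costs $\sO(mn\ell)=\sO(n^2)$ for each $t$.

Summing over the levels, the prime $p_i$ costs $\sO(n^2N/i)$ operations. Since $\sum_{i\le N}1/i\le1+\ln N$, the whole loop costs $\sO(n^2N)=\sO(n^3\beta)$.
\end{proof}

\begin{thm}
\label{thm:main}
There is a Las Vegas algorithm which, given any $A\in\Z^{n\times n}$ with entries of at most $b\ge1$ bits, returns the minimal annihilating polynomials $\pi_{A,1},\dots,\pi_{A,n}$ of all the unit vectors over $\Q$. Its output is always correct, and its expected number of bit operations is
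\[
\sO(n^3b).
\]
For output in expanded form, this is optimal in the worst case up to a power of $\log(2nb)$.
\end{thm}
\begin{proof}
Repeat the following trial, with fresh random choices, until it ends in acceptance. Draw $U$, $V$ and the primes as in Lemma~\ref{lem:good}, and abandon the trial if two primes coincide. Obtain $\psi'_1,\dots,\psi'_n$ from (F2). Run Algorithms~\ref{alg:pseudo} and \ref{alg:cert}. On acceptance, return the $\pi'_{A,j}$.

The output is correct by Proposition~\ref{prop:sound}. The primes have $O(\log N)$ bits. They are drawn by rejection sampling with a deterministic primality test \citep{aks2004}, at expected total cost $\sO(N)$. By (F2) and Propositions~\ref{prop:pseudo-time} and \ref{prop:cert-time}, a trial has expected cost $\sO(n^3\beta)=\sO(n^3b)$.

By Propositions~\ref{prop:pseudo} and \ref{prop:sound}, a trial succeeds whenever the sample is good and (F2) returns the true invariant factors. These two events are independent, and each has probability bounded below by a positive constant. So the expected number of trials is $O(1)$. Example~\ref{ex:size} gives the lower bound for $b\ge2$. For $b=1$, the same example with $a=1$ gives $\Omega(n^3)$ bits of binomial coefficients.
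\end{proof}

\begin{rem}
Suppose that the irreducible factorization $\chi_A=f_1^{m_1}\cdots f_q^{m_q}$ is given, as in \citet{tot2018a}. Then their output, the table of exponents, is obtained within the same bound. After acceptance $\psi'_1(A)=0$, so $f_1\cdots f_q$ divides $\phi$. The $f_k$ therefore remain squarefree and pairwise coprime modulo $p_1$. The exponent of $f_k$ in $\pi_{A,j}$ is thus $\deg\gcd(\pi_{A,j},f_k^{m_k})/\deg f_k$, with the gcd taken modulo $p_1$. With simultaneous remainders, this takes $\sO(n)$ operations for each $j$.
\end{rem}

\begin{rem}
Let $A=A_0/d$ be a rational matrix, where the integer $d$ and the entries of the integer matrix $A_0$ have at most $b$ bits. Then $\pi_{A,j}(\lambda)=d^{-\delta}\pi_{A_0,j}(d\lambda)$ with $\delta=\deg\pi_{A_0,j}$. So Theorem~\ref{thm:main} also holds for rational matrices given in this form.
\end{rem}

\section{Concluding remarks}
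\label{sec:concl}

For an integer matrix, all the unit minimal annihilating polynomials can be calculated and certified in about the time needed to write them out in the worst case. Certification, which dominates both \eqref{eq:tot} and the direct modular method, now costs no more than our calculation of the candidates, up to logarithmic factors. The reason is Lemma~\ref{lem:arith}: a defect that survives many primes has low rank, so most primes need only a few parity checks.

Two questions remain open. The first is whether the same bound can be reached deterministically. The second concerns the table of exponents, which is much smaller than the expanded polynomials. Example~\ref{ex:size} gives no cubic lower bound for it, and we do not know whether it can be certified in subcubic time.

\end{document}
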